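\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MFN}{\mathbf{MFN}}
\newcommand{\E}{\mathbb{E}}

\title{\bf The MFN Relaxation for Facility Location with Hard Capacities:\\ Integrality Gap at Most 4.2 and Hardness of Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the multi-commodity flow network (MFN) relaxation of An, Singh, and Svensson for metric capacitated facility location (CFL). Two questions about it date from its introduction in 2014: whether it can give a ratio better than the $5$ of local search, and whether it can be separated in polynomial time.

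\smallskip

The answer to the first question is yes. For arbitrary opening costs and hard capacities, we give a randomized polynomial-time algorithm whose expected cost is at most $4.2$ times the value of the relaxation. The previous bound on the integrality gap, due to Kao, was $9.0927$.

\smallskip

The answer to the second is no, unless $\mathrm{P}=\mathrm{NP}$. Membership in the relaxation is coNP-complete, even for points that satisfy the natural LP. Computing its exact optimal value on metric instances is NP-hard under Turing reductions.
\end{abstract}

\section{Introduction}

An instance of capacitated facility location (CFL) consists of facilities $\F$ and clients $\D$ in a metric $c$. Facility $i$ can be opened at most once, at cost $o_i$, and can then serve up to $u_i$ clients. We must assign every client to an open facility, and we minimize the opening cost plus the total assignment distance.

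\smallskip

Approximation algorithms for capacitated facility location go back to Shmoys, Tardos, and Aardal~\cite{STA}. For a long time, every constant guarantee for the general problem came from local search. The first is due to P\'al, Tardos, and Wexler~\cite{PTW}, and a sequence of refinements led to the ratio $5$ of Bansal, Garg, and Gupta~\cite{BGG}. More is known when all opening costs are equal. For that case, the natural LP was rounded within a factor of $5$ by Levi, Shmoys, and Swamy~\cite{LSS} and within $4$ by Kao~\cite{Kao}. Friggstad and Wu~\cite{FW} recently obtained $3+\epsilon$ for it by local search, and they report $5$ as the best ratio for general costs.

\smallskip

For general costs the natural LP has an unbounded integrality gap, and finding a better relaxation was one of the ten open problems of Williamson and Shmoys~\cite{WS}. An, Singh, and Svensson~\cite{ASS} solved this problem with the multi-commodity flow network (MFN) relaxation and proved that its gap is at most $288$. Kao~\cite{Kao} lowered the bound to $(10+\sqrt{67})/2\approx 9.0927$. The best known lower bound is $2$.

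\smallskip

An et al.\ left two questions about their relaxation. The first concerns its strength: what is its integrality gap, and in particular, can it give a ratio below $5$? This question is also a central motivation of~\cite{Kao}. The second concerns its complexity. The relaxation contains one flow problem for every partial assignment of the clients. Neither~\cite{ASS} nor~\cite{Kao} solves it. Both test one partial assignment per candidate point, and round the point if it passes. An et al.\ asked whether the whole relaxation can be separated in polynomial time.

\subsection{Our Contribution}

Our first result shows that the relaxation certifies a ratio below $5$.

\begin{theorem}\label{thm-gap}
There is a randomized polynomial-time algorithm for metric CFL that outputs a feasible solution of expected cost at most $4.2$ times the optimal value of the MFN relaxation. In particular, the integrality gap of the relaxation on metric instances is at most $4.2$.
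\end{theorem}

We do not determine the gap exactly; it lies between $2$ and $4.2$. Our second result shows that, unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time algorithm cannot begin by solving the relaxation exactly.

\begin{theorem}\label{thm-hard}
Deciding whether a given point $(x,y)$ satisfies the MFN relaxation is coNP-complete, even if $(x,y)$ satisfies the natural LP. Computing the exact optimal value of the relaxation on metric instances is NP-hard under polynomial-time Turing reductions.
\end{theorem}

\paragraph{Overview of Algorithms and Techniques.}

As in~\cite{ASS,Kao}, we open the facilities with large fractional value and use a maximum flow to decide which of them to saturate. We also use Kao's observation that the flow into the other large facilities can be scaled up. Three further ingredients give Theorem~\ref{thm-gap}.

\smallskip

The first is the choice of the partial assignment. Kao~\cite{Kao} remarks that saturating the right facilities is necessary, while the choice of the clients that saturate them seems immaterial. We make use of this choice by taking a \emph{cheapest} saturating assignment. Then no flow path is longer on its backward arcs than on its forward arcs. Moreover, pushing demand along a path undoes assignments on the backward arcs, so their length is refunded.

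\smallskip

The second is a randomized version of the rounding in~\cite{Kao}, which in turn builds on Abrams et al.~\cite{AMMP}. An opened facility takes over a proportional part of its fractional neighbors. We choose the probabilities so that each facility is opened about as often as its fractional value prescribes. This principle comes from iterative randomized rounding for uncapacitated problems~\cite{Byrka,HMM}. Here the exchange between two facilities is symmetric, which makes the capacities hold in every outcome.

\smallskip

The third is that the capacity collected by this rounding serves only as a \emph{reservation}. A client uses it only for the demand that no open facility has served directly. Direct service comes from an independent sample taken beforehand, as in Chudak and Shmoys~\cite{CS}, and from facilities opened after the client has completed its reservation. If little fractional value remains near the client at that moment, then it has reserved more than it needs. Either way, only part of the reservation is paid for.

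\smallskip

For Theorem~\ref{thm-hard}, we construct a point that fails a test exactly when some commodity can be trapped among saturated facilities with too few exits. A trap is a violator of Hall's condition, and we arrange that the traps with too few exits correspond to cliques. The counting follows Stockmeyer's reduction for small Hall violators; see~\cite{McC}. The main work is to route all commodities simultaneously, for every partial assignment, when there is no clique.

\paragraph{Organization of this paper.}

The relaxation is defined below. Section~\ref{sec-alg} describes the algorithm and Section~\ref{sec-hard} describes the reduction. They are analyzed in Sections~\ref{sec-proof-alg} and~\ref{sec-proof-hard}, respectively.

\subsection{Preliminaries}

Clients have unit demand, capacities are positive integers, and costs are nonnegative rationals. The natural LP has variables $x\in[0,1]^{\F\times\D}$ and $y\in[0,1]^{\F}$, with constraints
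\[
\sum_{i} x_{i,j}=1,\qquad \sum_j x_{i,j}\le u_i y_i,\qquad x_{i,j}\le y_i .
\]
Its integral points are the solutions of CFL. We write $c(x):=\sum_{i,j}c_{i,j}x_{i,j}$ and $\psi(x,y):=\sum_i o_iy_i+c(x)$.

\paragraph{The MFN relaxation.}

\begin{definition}[Partial Assignments]
A vector $g\in[0,1]^{\F\times\D}$ is a \emph{valid partial assignment} if $\sum_i g_{i,j}\le 1$ for every client $j$ and $\sum_j g_{i,j}\le u_i$ for every facility $i$. It \emph{saturates} $i$ if the latter inequality is tight.
\end{definition}

\begin{definition}[Multi-commodity Flow Network]
The network $\MFN(x,y,g)$ has nodes $j^s,j^t$ for each client $j$ and nodes $i,i^t$ for each facility $i$. Commodity $j$ must send $r_j:=1-\sum_i g_{i,j}$ units from $j^s$ to $j^t$. For all $i$ and $j$, there are
\begin{itemize}
\item a \emph{forward arc} $(j^s,i)$ of capacity $x_{i,j}$ and a \emph{backward arc} $(i,j^s)$ of capacity $g_{i,j}$;
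\item an arc $(i,i^t)$ of capacity $y_i\,(u_i-\sum_{j'} g_{i,j'})$ and an arc $(i^t,j^t)$ of capacity $y_i r_j$.
\end{itemize}
Flow that uses $(i,i^t)$ is said to \emph{exit} at $i$.
\end{definition}

Let $\mathcal{P}$ be the set of points $(x,y)$ with coordinates in $[0,1]$ such that $\MFN(x,y,g)$ is feasible for every valid $g$. The MFN relaxation minimizes $\psi$ over $\mathcal{P}$.

\begin{lemma}[An, Singh, and Svensson~\cite{ASS}]\label{lem-ass}
The set $\mathcal{P}$ contains every integral solution. Given $(x,y)$ and a valid $g$, one can find in polynomial time either a feasible flow in $\MFN(x,y,g)$ or an inequality that holds on $\mathcal{P}$ and is violated by $(x,y)$.
\end{lemma}

The inequality comes from a basic solution of the normalized dual of the flow LP, whose constraints do not involve $(x,y)$. For integral $g$, its encoding length is therefore polynomial in the size of the instance.

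\smallskip

Integral partial assignments suffice to define $\mathcal{P}$. Indeed, for fixed $(x,y)$ all demands and capacities are affine in $g$, so the vectors $g$ with a feasible network form a convex set. The valid partial assignments form a bipartite $b$-matching polytope, whose vertices are integral. It follows that $\mathcal{P}$ is a polytope described by inequalities of polynomial encoding length, and that its vertices have polynomial encoding length as well~\cite{GLS}.

\section{LP-based $4.2$-Approximation for CFL}\label{sec-alg}

Throughout, we fix the constants
\[
\mu:=\frac{12}{5},\qquad \sigma:=\frac1{\mu-1}=\frac57,\qquad \kappa:=\sigma\mu=\frac{12}{7},\qquad \delta:=1.79 .
\]

\paragraph{The Outer Framework.}

We use the round-or-cut method~\cite{CFLP,ASS} with the following guarantee.

\begin{theorem}\label{thm-round}
Given a metric instance and a rational point $(x,y)$ with coordinates in $[0,1]$, we can compute in deterministic polynomial time an integral valid partial assignment $g$ with the following property. If $\MFN(x,y,g)$ is feasible, then a randomized polynomial-time algorithm finds a feasible integral solution $(x^*,y^*)$ with
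\[
\Pr[\,y^*_i=1\,]\le 4.2\,y_i\quad\text{for all } i\in\F,\qquad\text{and}\qquad \E[\,c(x^*)\,]\le 4.2\,c(x).
\]
\end{theorem}

Say that a point \emph{passes} if its network is feasible. For a guess $\gamma$, run the ellipsoid method on $\mathcal{P}\cap\{\psi\le\gamma\}$, and cut off each point that does not pass by Lemma~\ref{lem-ass}. The run either finds a passing point of cost at most $\gamma$ or proves that $\gamma$ is below the LP optimum. The optimum has polynomial encoding length. Binary search therefore finds a passing point whose cost is at most the optimum, after one last run at the only rational of that length in the final interval, if there is one. Rounding this point proves Theorem~\ref{thm-gap}.

\smallskip

We now describe the algorithm of Theorem~\ref{thm-round}.

\paragraph{Initial Classification.}

Let $U:=\{i: y_i\ge 1/4.2\}$ and $I:=\{i: 0<y_i<1/4.2\}$ be the large and the small facilities. Compute $h\in\mathbb{R}^{U\times\D}$ that maximizes $\sum_{i,j}h_{i,j}$ subject to
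\[
\sum_{i\in U}h_{i,j}\le 1,\qquad \sum_{j\in\D}h_{i,j}\le u_i,\qquad 0\le h_{i,j}\le\kappa\,x_{i,j}.
\]
The residual graph of $h$ has an arc $j\to i$ if $h_{i,j}<\kappa x_{i,j}$ and an arc $i\to j$ if $h_{i,j}>0$. Let $A\subseteq\D$ and $T\subseteq U$ be the clients and facilities reachable from the clients with $\sum_i h_{i,j}<1$, including those clients.

\paragraph{The Cheapest Saturating Assignment.}

Let $g$ be an integral partial assignment of minimum cost among those that are supported on $T\times A$ and saturate every facility of $T$. It may use pairs with $x_{i,j}=0$. Let $B$ be the set of clients of $A$ that $g$ leaves unassigned.

\smallskip

Suppose that $\MFN(x,y,g)$ has a feasible flow. We use only the commodities in $B$. For $j\in B$, let $f_{i,j}$ be the amount of commodity $j$ that exits at $i$, and define
\[
s_j:=\sum_{i\in I}f_{i,j},\qquad J:=\{j\in B: s_j>1/\mu\},\qquad \xi_{i,j}:=f_{i,j}/y_i\quad(i\in I).
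\]
The capacities of the exit arcs give
\begin{equation}\label{eq-xi}
\xi_{i,j}\le 1\qquad\text{and}\qquad \sum_{j\in B}\xi_{i,j}\le u_i .
\end{equation}

\paragraph{Sampling the Small Facilities.}

Put each $i\in I$ into a set $S_1$ independently with probability
\[
\pi_i:=\frac{\delta y_i}{1-\mu y_i}.
\]
This is less than $1$ because $(\delta+\mu)y_i<1$. For $j\in J$, define
\[
\xi'_{i,j}:=(1-\mu y_i)\,\xi_{i,j}\qquad\text{and}\qquad w_j:=\prod_{i\in S_1}(1-\xi'_{i,j}).
\]
The weight $w_j$ is the fraction of the demand of $j$ for small facilities that the sample leaves unserved.

\paragraph{Iterative Rounding for the Small Facilities.}

Start with $S_2:=\emptyset$, with $z_i:=\mu y_i$ for $i\in I\setminus S_1$, and with $z_i:=0$ for $i\in S_1$. Let $\tau:=\min_{i\in I}y_i/(100|I|)$; if $I$ is empty, skip this stage. A facility is \emph{live} while $z_i>0$. A client $j\in J$ is \emph{active} while
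\[
R_j:=\sum_{i\in I}\xi_{i,j}z_i>1 .
\]
At the start of each iteration, compute for all live $i$ and $k$
\[
W_i:=\sum_{j\text{ active}}w_j\,\xi_{i,j}\qquad\text{and}\qquad H_{i,k}:=\sum_{j\text{ active}}\frac{w_j\,\xi_{i,j}\,\xi_{k,j}}{R_j}.
\]
Then perform one of the following steps.
\begin{itemize}
\item If $W_i=0$ for some live $i$, take one such $i$, add it to $S_2$ with probability $z_i$, and set $z_i:=0$.
\item Otherwise, perform an \emph{exchange step}. For live $i$, let
\[
\eta_i:=\frac{(1-z_i)\,W_i}{W_i-z_iH_{i,i}},\qquad\text{and let}\qquad Z:=\sum_{i\text{ live}}\frac{z_i}{\eta_i}.
\]
Choose a live $i$ with probability $z_i/(\eta_iZ)$, add it to $S_2$, and set $z_i:=0$. Decrease every other live $z_k$ by the amount $z_k\,\eta_iH_{i,k}/W_k$, rounded down to a multiple of $\tau$.
\end{itemize}
The process stops when no facility is live. The rounding by $\tau$ serves only to keep the numbers short.

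\paragraph{Final Output.}

Open the facilities in $U\cup S_1\cup S_2$ and compute a minimum-cost integral assignment $x^*$ to them.

\section{Hardness of the MFN Relaxation}\label{sec-hard}

We reduce from \textsc{Clique}. Let $G=(V,E)$ be a simple graph with $m\ge1$ edges, and let $q\ge3$.

\paragraph{The Instance.}

There is one \emph{edge client} for each edge, and there are $2m$ \emph{private clients} for each vertex. Let $n$ be the total number of clients, and put
\[
\theta:=\frac1{6n}\qquad\text{and}\qquad \epsilon:=\frac{\theta}{n(q+1)} .
\]
The facilities, their capacities, and their fractional values are as follows.
\[
\begin{array}{c|cccc}
i & a_0 & a_v\ (v\in V) & b_v\ (v\in V) & b_0\\ \hline
u_i & \binom q2-1 & 2m & 2n & 2n\\[2pt]
y_i & 1 & 1 & \epsilon & 1-(q+1)\epsilon
\end{array}
\]
We call $a_0$ and the facilities $a_v$ \emph{hubs}.

\paragraph{The Fractional Assignment.}

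The client of an edge $vv'$ is assigned to the extent $\theta$ to each of $a_0,a_v,a_{v'}$, and to the extent $1-3\theta$ to $b_0$. A private client of $v$ is assigned $\theta$ to $a_v$, $\epsilon$ to $b_v$, and $1-\theta-\epsilon$ to $b_0$. All other entries of $x$ are zero.

\smallskip

The point $(x,y)$ satisfies the natural LP. Each client is assigned exactly once, and $x_{i,j}\le y_i$ for all pairs. Each hub has load at most $n\theta<1$, and every other facility has load at most $ny_i$.

\begin{theorem}\label{thm-clique}
The point $(x,y)$ lies in $\mathcal{P}$ if and only if $G$ has no clique on $q$ vertices.
\end{theorem}

We prove this theorem and derive Theorem~\ref{thm-hard} from it in Section~\ref{sec-proof-hard}.

\section{Proof of Theorem~\ref{thm-round}}\label{sec-proof-alg}

For every outcome of the algorithm, we construct a fractional assignment of all clients to the open facilities that respects the capacities. By integrality of the transportation polytope, $x^*$ exists and costs no more.

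\subsection{The partial assignment and the flow paths}

\begin{lemma}\label{lem-cut}
The assignment $g$ exists. Every client outside $A$ is fully assigned by $h$ to $U\setminus T$. Moreover,
\begin{align}
c(g)+\sum_{i\in U,\ j\notin A}c_{i,j}h_{i,j}&\le\kappa\,c(x), \label{eq-base}\\
\sum_{j\notin A}h_{i,j}+\kappa\sum_{j\in A}x_{i,j}&\le u_i\qquad\text{for all } i\in U\setminus T. \label{eq-slack}
\end{align}
\end{lemma}

\begin{proof}
Since $h$ is maximum, it saturates every reachable facility. If $i\in T$ and $h_{i,j}>0$, then $j\in A$. Thus the restriction of $h$ to $T\times A$ saturates $T$, and there is an integral saturating assignment of no larger cost. Together with $h\le\kappa x$, this gives~\eqref{eq-base}.

A client outside $A$ is fully assigned by the definition of $A$, and we have just seen that it does not use $T$. For $j\in A$ and $i\in U\setminus T$, there is no residual arc $j\to i$, so $h_{i,j}=\kappa x_{i,j}$. Hence~\eqref{eq-slack} is the capacity constraint of $h$ at $i$.
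\end{proof}

Decompose the flow of the commodities in $B$ into simple paths $p$ with values $f_p$. No flow exits at $T$, and only facilities of $T$ have backward arcs of positive capacity. So, up to its exit, a path of commodity $j$ has the form
\begin{equation}\label{eq-path}
j=j_0,\ i_1,\ j_1,\ \dots,\ i_l,\ j_l,\ i,
\end{equation}
where $l\ge 0$, all the clients lie in $A$, $g$ assigns $j_e$ to $i_e\in T$ for $1\le e\le l$, and $i\in(U\setminus T)\cup I$. Let $X(p)$ and $Y(p)$ be the total lengths of its forward and backward arcs.

\begin{lemma}\label{lem-path}
Every such path satisfies $Y(p)\le X(p)$.
\end{lemma}

\begin{proof}
Reassign $j_{e-1}$ to $i_e$ for $e=1,\dots,l$, and leave $j_l$ unassigned. The result is again supported on $T\times A$ and saturates $T$. Its cost is at most $c(g)+X(p)-Y(p)$, and $g$ is a cheapest such assignment.
\end{proof}

For $f_{i,j}>0$, let $X_{i,j}$ and $Y_{i,j}$ be the $f_p$-weighted averages of $X(p)$ and $Y(p)$ over the paths of commodity $j$ that exit at $i$. Pairs with $f_{i,j}=0$ contribute nothing to the sums below. Put $\ell_{i,j}:=X_{i,j}-Y_{i,j}/6$. The triangle inequality and Lemma~\ref{lem-path} give
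\begin{equation}\label{eq-len}
c_{i,j}\le X_{i,j}+Y_{i,j}\le 2X_{i,j},\qquad 0\le\ell_{i,j}\le X_{i,j},\qquad \ell_{i,j}+2c_{i,j}\le\frac{29}{6}X_{i,j}.
\end{equation}
The capacities of the forward arcs give
\begin{equation}\label{eq-X}
\sum_{j\in B}\sum_{i}f_{i,j}X_{i,j}\le c(x).
\end{equation}

The next lemma lets us \emph{ship} demand from $j$ to $i$ at the price $\ell_{i,j}$.

\begin{lemma}\label{lem-ship}
Let $0\le d_{i,j}\le\kappa f_{i,j}$ for $j\in B$ and $i\notin T$. There is a nonnegative fractional assignment of cost at most $c(g)+\sum_{i,j}\ell_{i,j}d_{i,j}$ with the following properties. Each client of $A\setminus B$ is fully assigned, and each $j\in B$ is assigned to the extent $\sum_i d_{i,j}$. Each $i\in T$ has load $u_i$, and each $i\notin T$ has load $\sum_j d_{i,j}$.
\end{lemma}

\begin{proof}
Start from $g$. Along each path $p$ of commodity $j$ that exits at $i$, push the amount $f_p\,d_{i,j}/(\kappa f_{i,j})\le f_p$. That is, increase the assignment on its forward arcs and decrease it on its backward arcs. No entry becomes negative, since the flow respects the capacities $g$ of the backward arcs. Assign the remaining $(1-1/\kappa)\,d_{i,j}$ units of $j$ directly to $i$. The loads are as claimed, and the cost per unit of $d_{i,j}$ is at most
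\[
\frac7{12}\,(X_{i,j}-Y_{i,j})+\frac5{12}\,(X_{i,j}+Y_{i,j})=\ell_{i,j}. \qedhere
\]
\end{proof}

\subsection{The iterative rounding process}

Since $\xi_{i,j}\le1<R_j$ for active $j$, all live $i$ and $k$ satisfy
\begin{equation}\label{eq-H}
H_{i,k}=H_{k,i}\le W_k\qquad\text{and}\qquad\sum_{k\text{ live}}z_kH_{i,k}=W_i .
\end{equation}
Also $z_i\le\mu y_i<1$. Hence $0<\eta_i\le1$ in an exchange step, and no $z_k$ becomes negative. Each iteration removes a live facility, so there are at most $|I|$ iterations. A live value $z_k$ always equals $\mu y_k$ minus a multiple of $\tau$, so the algorithm runs in polynomial time.

\smallskip

Fix the state at the start of an iteration. Let $p_k$ be the probability that $k$ is opened in this iteration, and let $\Delta_k$ be the decrease of $z_k$. In particular, $\Delta_k=z_k$ if $k$ is opened.

\begin{lemma}\label{lem-drift}
In every iteration, $p_k-\tau\le\E[\Delta_k]\le p_k$ for every $k\in I$. Consequently,
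\[
\Pr[\,k\in S_2\mid S_1\,]\le 2.41\,y_k\qquad\text{and}\qquad\Pr[\,k\in S_1\cup S_2\,]\le 4.2\,y_k .
\]
\end{lemma}

\begin{proof}
In a step of the first kind, $\Delta_k=p_k$ for all $k$. In an exchange step without the rounding by $\tau$, identity~\eqref{eq-H} would give, for live $k$,
\[
\E[\Delta_k]=p_kz_k+\frac{z_k}{ZW_k}\sum_{i\ne k}z_iH_{i,k}
=p_kz_k+\frac{z_k\,(W_k-z_kH_{k,k})}{ZW_k}
=p_kz_k+p_k(1-z_k)=p_k .
\]
The rounding lowers $\Delta_k$ by at most $\tau$.

Sum over the iterations. The total decrease of $z_k$ is at most $\mu y_k$, so $\Pr[k\in S_2\mid S_1]\le\mu y_k+|I|\tau\le2.41\,y_k$. Finally, $\pi_k+(1-\pi_k)\mu y_k=(\delta+\mu)y_k$, so $k$ is opened with probability at most $(\delta+\mu+0.01)\,y_k=4.2\,y_k$.
\end{proof}

Since $1\le4.2\,y_i$ for $i\in U$, this proves the first bound of Theorem~\ref{thm-round}.

\smallskip

For $j\in J$, the value $R_j$ never increases and ends at $0$. Let $t_j\ge0$ be the number of iterations completed when $j$ is first inactive, and let $\bar R_j\in[0,1]$ be the value of $R_j$ at that time. Call a facility \emph{late} for $j$ if it is opened in a subsequent iteration, and define
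\[
v_j:=\prod_{i\text{ late for }j}(1-\xi_{i,j}),\qquad\qquad
\beta_j:=\frac{\mu s_j-1}{\mu s_j-\bar R_j}\cdot v_j\ \in[0,1].
\]
The number $\beta_j$ will be the fraction of its reservations that $j$ uses.

\begin{lemma}\label{lem-beta}
Conditioned on $S_1$ and the first $t_j$ iterations, the expectation of $\beta_j$ is at most $7/12$.
\end{lemma}

\begin{proof}
Let $v$ be the product defining $v_j$, taken over the late facilities opened so far. We claim that $v/(1+R_j)$ is a supermartingale from time $t_j$ on.

In one iteration, let $\Delta:=\sum_k\xi_{k,j}\Delta_k$ be the decrease of $R_j$. Let $\xi:=\xi_{i,j}$ if facility $i$ is opened, and $\xi:=0$ if none is. Since $0\le\Delta\le R_j$, we have $(1+R_j-\Delta)(1+\Delta)\ge1+R_j$, and so
\[
\frac{1-\xi}{1+R_j-\Delta}\le\frac{(1-\xi)(1+\Delta)}{1+R_j}\le\frac{1-\xi+\Delta}{1+R_j}.
\]
By Lemma~\ref{lem-drift}, $\E[\Delta]\le\sum_k\xi_{k,j}p_k=\E[\xi]$, which proves the claim.

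As $R_j=0$ at the end, the conditional expectation of $v_j$ is at most $1/(1+\bar R_j)$. That of $\beta_j$ is therefore at most
\[
\frac{\mu s_j-1}{(\mu s_j-\bar R_j)(1+\bar R_j)} .
\]
The denominator is concave in $\bar R_j$, so its minimum on $[0,1]$ is at an endpoint. The expression is thus at most $\max\{1-1/(\mu s_j),\,1/2\}\le 1-1/\mu=7/12$.
\end{proof}

\subsection{The overall assignment and the feasibility}

For $j\in J$, let
\[
\nu_j:=1-\kappa(1-s_j)=\sigma(\mu s_j-1).
\]
Note that $0<\nu_j\le s_j\le 1$.

\paragraph{Reservations.}

A \emph{reservation} of a client $j$ \emph{through} $k$ \emph{at} $i$ is an amount that may be shipped from $j$ to $k$ and then moved from $k$ to the open facility $i$. Its price is $\ell_{k,j}+c_{k,i}$ per unit. We create the following reservations.
\begin{itemize}
\item For $i\in S_1$, every $j\in J$ reserves $\sigma w_j\xi_{i,j}\,\mu y_i=\kappa w_jf_{i,j}$ through $i$ at $i$.
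\item In an exchange step that opens $i$, every client $j$ that is active at the start of the step reserves $\sigma w_j\xi_{k,j}\Delta_k$ through $k$ at $i$. This is done for every live $k$, including $k=i$.
\end{itemize}
A step of the first kind does not change $w_jR_j$ for any active $j$. Hence the reservations of $j$ total $\sigma w_j(\mu s_j-\bar R_j)$, and a $\beta_j$ fraction of them amounts to $\nu_jw_jv_j$. Its reservations through a single facility $k$ total at most $\sigma\xi_{k,j}\mu y_k=\kappa f_{k,j}$.

\paragraph{The assignment.}

Clients outside $A$ follow $h$. A client $j\in B\setminus J$ ships $f_{i,j}/(1-s_j)\le\kappa f_{i,j}$ to each $i\in U\setminus T$, which is one unit in total. A client $j\in J$ is served in four ways.
\begin{enumerate}
\item[(a)] It ships $\kappa f_{i,j}$ to each $i\in U\setminus T$. This serves $1-\nu_j$.
\item[(b)] It visits the facilities of $S_1$ in order of increasing distance, and assigns to each $i$ a $\xi'_{i,j}$ fraction of its remaining demand. This leaves $\nu_jw_j$.
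\item[(c)] It assigns to each late facility $i$, in turn, a $\xi_{i,j}$ fraction of its remaining demand. This leaves $\nu_jw_jv_j$.
\item[(d)] It uses a $\beta_j$ fraction of each of its reservations. This serves the rest.
\end{enumerate}
All shipments, including those in (d), are carried out together by Lemma~\ref{lem-ship}. Afterwards, the load of each reservation through $k$ at $i$ is moved from $k$ to $i$. By the triangle inequality, this costs at most $c_{k,i}$ per unit, whichever clients make up that load. Every client is then fully assigned, and only open facilities have load.

\begin{lemma}\label{lem-feas}
The load of every open facility $i$ is at most $u_i$.
\end{lemma}

\begin{proof}
A facility of $T$ has load $u_i$ by Lemma~\ref{lem-ship}.

For $i\in U\setminus T$, every path~\eqref{eq-path} that exits at $i$ enters it from a client of $A$. So the shipments to $i$ total at most $\kappa\sum_{j\in A}x_{i,j}$, and~\eqref{eq-slack} applies.

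For $i\in S_1$, inequality~\eqref{eq-xi} bounds the load from (b) by $(1-\mu y_i)u_i$ and the load from (d) by $\kappa y_iu_i\le\mu y_iu_i$.

For $i\in S_2$, consider the iteration that opens $i$. If it is an exchange step, then by~\eqref{eq-H} the reservations at $i$ total
\[
\sigma\sum_k\Delta_kW_k\le\sigma\Big(z_iW_i+\eta_i\sum_{k\ne i}z_kH_{i,k}\Big)=\sigma W_i\le\sum_{j\text{ active}}\xi_{i,j}.
\]
Otherwise there are no reservations at $i$. The load from (c) is at most the sum of $\xi_{i,j}$ over the inactive clients. By~\eqref{eq-xi}, the total is at most $u_i$.
\end{proof}

\subsection{The cost incurred by the small facilities}

For $j\in J$, let
\[
L_j:=\sum_{i\in I}f_{i,j}X_{i,j}\qquad\text{and}\qquad\omega_j:=\E[w_j].
\]
Since $\pi_i\xi'_{i,j}=\delta f_{i,j}$, we have $\omega_j=\prod_{i\in I}(1-\delta f_{i,j})\le e^{-\delta s_j}$.

\begin{lemma}\label{lem-b}
The expected cost of part (b) for client $j$ is at most $2\,(\nu_j/s_j)(1-\omega_j)\,L_j$.
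\end{lemma}

\begin{proof}
We follow the argument of~\cite{CS}. Order $I$ by distance from $j$, and let $Q_i$ be the product of $1-\delta f_{k,j}$ over the facilities $k$ that precede $i$. The expected amount assigned to $i$ is $\nu_j\,\delta f_{i,j}Q_i$, and $\sum_i\delta f_{i,j}Q_i=1-\omega_j$. Along the order, $Q_i$ is nonincreasing and $c_{i,j}$ is nondecreasing. Chebyshev's sum inequality with weights $f_{i,j}$ bounds the expected cost by
\[
\nu_j(1-\omega_j)\cdot\frac1{s_j}\sum_{i\in I}f_{i,j}c_{i,j}.
\]
Now use $c_{i,j}\le2X_{i,j}$.
\end{proof}

\begin{lemma}\label{lem-cd}
Conditioned on $S_1$, the expected total cost of parts (c) and (d) is at most $\frac{34}{7}\sum_{j\in J}w_jL_j$.
\end{lemma}

\begin{proof}
We first bound the price of the reservations made in one exchange step, given the state at its start. By Lemma~\ref{lem-drift}, their expected shipping price is at most
\[
\sigma\sum_{j\text{ active}}w_j\sum_k p_k\,\xi_{k,j}\,\ell_{k,j}.
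\]
If $i$ is opened, the amount to be moved from $k\ne i$ to $i$ is $\sigma\Delta_kW_k\le\sigma z_k\eta_iH_{i,k}$. So the expected price of the moves is at most
\begin{align*}
\frac\sigma Z\sum_{i}\sum_{k\ne i}z_iz_kH_{i,k}\,c_{i,k}
&\le\frac\sigma Z\sum_{j\text{ active}}\frac{w_j}{R_j}\sum_{i,k}z_i\xi_{i,j}\,z_k\xi_{k,j}\,(c_{i,j}+c_{k,j})\\
&=\frac{2\sigma}Z\sum_{j\text{ active}}w_j\sum_iz_i\,\xi_{i,j}\,c_{i,j}
\ \le\ 2\sigma\sum_{j\text{ active}}w_j\sum_ip_i\,\xi_{i,j}\,c_{i,j},
\end{align*}
where the last step uses $z_i/Z=\eta_ip_i\le p_i$.

Let $N_j$ be the total price of the reservations of $j$. Let $P^{\mathrm{act}}_{i,j}$ be the probability that $i$ is opened in an iteration at whose start $j$ is active, and let $P^{\mathrm{late}}_{i,j}$ be the probability that $i$ is late for $j$. Summing over the iterations and using~\eqref{eq-len}, we get
\[
\sum_{j\in J}\E[N_j]\le\sum_{j\in J}w_j\Big(\kappa\sum_{i\in S_1}f_{i,j}X_{i,j}+\frac{29}6\,\sigma\sum_{i\in I\setminus S_1}P^{\mathrm{act}}_{i,j}\,\xi_{i,j}X_{i,j}\Big).
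\]
Part (d) costs at most $\sum_j\beta_jN_j$. The number $N_j$ is nonnegative and is determined by the first $t_j$ iterations. Lemma~\ref{lem-beta} therefore gives $\E[\beta_jN_j]\le\frac7{12}\E[N_j]$.

Part (c) assigns at most $w_j\xi_{i,j}$ to a late facility $i$. Its expected cost is thus at most
\[
\sum_{j\in J}w_j\sum_{i\in I\setminus S_1}2\,P^{\mathrm{late}}_{i,j}\,\xi_{i,j}X_{i,j}.
\]
We have $\frac7{12}\kappa=1$ and $\frac7{12}\cdot\frac{29}6\,\sigma=\frac{145}{72}>2$. Moreover, $P^{\mathrm{act}}_{i,j}+P^{\mathrm{late}}_{i,j}\le2.41\,y_i$ by Lemma~\ref{lem-drift}. Hence, in the total, each term $w_jf_{i,j}X_{i,j}$ has coefficient at most $\frac{145}{72}\cdot2.41<\frac{34}7$.
\end{proof}

\subsection{The overall guarantee}

By Lemmas~\ref{lem-b} and~\ref{lem-cd}, the expected cost of parts (b), (c), and (d) is at most $\sum_{j\in J}\rho_jL_j$, where
\[
\rho_j:=\frac{2\nu_j}{s_j}\,(1-\omega_j)+\frac{34}7\,\omega_j .
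\]

\begin{lemma}\label{lem-num}
For every $j\in J$, we have $\rho_j\le 87/35$.
\end{lemma}

\begin{proof}
Write $s:=s_j\in(5/12,1]$. Substituting $\nu_j=(12s-5)/7$ gives
\[
35s\,\rho_j=120s-50+50(1+s)\,\omega_j .
\]
Since $\omega_j\le e^{-\delta s}$, it suffices to show that
\[
(1+s)\,e^{-\delta s}\le1-0.66\,s\qquad\text{on }[5/12,1].
\]
The left side has second derivative $\delta e^{-\delta s}\,(\delta(1+s)-2)$, which is positive on this interval. So it is enough to check the endpoints. At $s=5/12$, the left side is below $0.68$ and the right side is $0.725$. At $s=1$, the left side is below $0.335$ and the right side is $0.34$.
\end{proof}

The shipment from $j$ to $i\in U\setminus T$ costs at most $\kappa f_{i,j}X_{i,j}$, and $\kappa<87/35$. Combining this with Lemma~\ref{lem-num} and inequalities~\eqref{eq-base} and~\eqref{eq-X}, we obtain
\[
\E[\,c(x^*)\,]\le\kappa\,c(x)+\frac{87}{35}\sum_{j\in B}\sum_if_{i,j}X_{i,j}\le\Big(\frac{12}7+\frac{87}{35}\Big)c(x)=4.2\,c(x).
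\]
This proves Theorem~\ref{thm-round}, and with it Theorem~\ref{thm-gap}.

\section{Proof of Theorems~\ref{thm-clique} and~\ref{thm-hard}}\label{sec-proof-hard}

\subsection{A clique gives an infeasible network}

Let $K\subseteq V$ be a clique on $q$ vertices. For each $v\in K$, let $g$ assign the private clients of $v$ to $a_v$. Let $g$ also assign all but one of the $\binom q2$ edge clients of $K$ to $a_0$, and call the remaining one $j$. All other clients stay unassigned.

\smallskip

Commodity $j$ has demand $1$. It can reach only the facilities $a_0$ and $b_0$, and the facilities $a_v$ and $b_v$ with $v\in K$. The hubs among them are saturated. So at most $y_{b_0}+q\epsilon=1-\epsilon$ units of the commodity can exit, and $(x,y)\notin\mathcal{P}$.

\subsection{Without a clique, every network is feasible}

Suppose that $G$ has no clique on $q$ vertices. It suffices to consider an integral valid $g$, which may assign any client to any facility. The commodities with positive demand are the unassigned clients. No backward arc of positive capacity enters such a client.

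\smallskip

Let $\Gamma$ be the directed graph on the clients and the hubs with an arc $j\to a$ if $x_{a,j}>0$ and an arc $a\to j$ if $g_{a,j}=1$. Call an unassigned client $j$ \emph{trapped} if every hub that it reaches in $\Gamma$ is saturated. Let $V_j$ be the set of vertices $v$ such that $j$ reaches $a_v$.

\begin{lemma}\label{lem-trap}
There are at most $m$ trapped clients. If $j$ is trapped, then $|V_j|\ge q+1$, and $j$ reaches at least $m$ private clients of each $v\in V_j$.
\end{lemma}

\begin{proof}
Let $C$ and $N$ be the clients and the hubs reachable from a set of trapped clients, including the clients of that set. Every hub of $N$ is saturated by clients of $C$. Hence the number of unassigned clients in $C$ is at most $|C|-\sum_{a\in N}u_a$. If $C$ contains a private client of $v$, then $a_v\in N$, and the capacity of $a_v$ equals the total number of private clients of $v$. So this difference is at most the number of edge clients in $C$. Applying this to all trapped clients proves the first claim.

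\smallskip

Now apply it to a single trapped client $j$. Let $E_j$ be the set of edge clients in $C$, and let $n_v\le 2m$ be the number of private clients of $v$ in $C$. By the previous paragraph $E_j\ne\emptyset$, so $a_0\in N$. Therefore
\[
1\le|E_j|-\Big(\binom q2-1\Big)-\sum_{v\in V_j}(2m-n_v).
\]
It follows that $|E_j|\ge\binom q2$, and that $n_v\ge m$ for all $v\in V_j$. Both endpoints of every edge of $E_j$ lie in $V_j$. Since $G$ has no clique on $q$ vertices, these edges span at least $q+1$ vertices.
\end{proof}

We route each commodity $j$ in three parts.
\begin{enumerate}
\item[(i)] Send $x_{b_0,j}$ directly to $b_0$. If $j$ is a private client of $v$, also send $\epsilon$ directly to $b_v$.

\item[(ii)] If $j$ is not trapped, send $(q+1)\epsilon$ along a simple path of $\Gamma$ to an unsaturated hub, where it exits.

If $j$ is trapped, choose $q+1$ vertices of $V_j$, including its own vertex if $j$ is a private client. For every other chosen vertex $v$, send $\epsilon$ along a simple path of $\Gamma$ to a private client of $v$, and from there to $b_v$. This private client is assigned, since the path enters it. By Lemma~\ref{lem-trap}, we can greedily choose different private clients for different trapped clients.

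\item[(iii)] On each arc from $j$ to a hub $a$, add flow until the arc carries $\theta$. If $a$ is unsaturated, this flow exits at $a$. Otherwise it continues to a client assigned to $a$, and from there to $b_0$.
\end{enumerate}
These parts fill exactly the forward arcs that leave $j$, so one unit is sent. It remains to check the other capacities.

\smallskip

Parts (ii) and (iii) of all commodities total at most $3\theta n=1/2$. Thus they fit on the backward arcs, on the exit arcs of unsaturated hubs, and on the arcs from assigned clients to $b_0$, all of which have capacity at least $1/2$. An arc from an assigned client to a hub carries only flow of part (ii), which totals at most $n(q+1)\epsilon=\theta$. An arc from an assigned private client to $b_v$ carries at most $\epsilon$.

\smallskip

Each commodity sends at most $\epsilon$ to each $b_v$. It sends at least $(q+1)\epsilon$ to exits other than $b_0$, and hence at most $y_{b_0}$ to $b_0$. So the arcs $(i^t,j^t)$ of the non-hub facilities are respected. The total flow that exits at such a facility $i$ is at most $ny_i$, and the arc $(i,i^t)$ has capacity at least $y_i(2n-n)$.

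\smallskip

Thus $\MFN(x,y,g)$ is feasible, and Theorem~\ref{thm-clique} is proved.

\subsection{Separation and optimization}

A point with coordinates in $[0,1]$ that lies outside $\mathcal{P}$ has an integral $g$ as a certificate, and the certificate is checked by linear programming. So membership is in coNP. Theorem~\ref{thm-clique} shows that it is coNP-hard for points of the natural LP. This proves the first statement of Theorem~\ref{thm-hard}.

\smallskip

For the second, suppose that we have an oracle for the optimal value of the relaxation on metric instances. Fix the facilities, clients, and capacities of Section~\ref{sec-hard}. The test $g=0$ shows that $\sum_ix_{i,j}\ge1$ holds on $\mathcal{P}$. Therefore
\[
\mathcal{Q}:=\Big\{(x,y)\in\mathcal{P}:\ \sum_ix_{i,j}=1\text{ for all }j\Big\}
\]
is a face of $\mathcal{P}$. It is nonempty because $b_0$ can serve all clients. The point of Section~\ref{sec-hard} lies in $\mathcal{P}$ if and only if it lies in $\mathcal{Q}$.

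\smallskip

We claim that the oracle gives the minimum over $\mathcal{Q}$ of any integral objective $c'\cdot x+o'\cdot y$. The set $\mathcal{Q}$ is closed under raising a coordinate $y_i$ to $1$. So a negative coefficient $o'_i$ contributes the constant $o'_i$, and we may assume that $o'\ge0$.

Let $\Lambda\ge3\max_{i,j}|c'_{i,j}|$ be a positive integer. Define an instance with opening costs $o'$, with $c_{i,j}:=\Lambda+c'_{i,j}$, and with distance $\Lambda$ between any two clients and between any two facilities. All distances between distinct points lie in $[2\Lambda/3,4\Lambda/3]$, so they form a metric. The objective of this instance is
\[
\Lambda\sum_{i,j}x_{i,j}+c'\cdot x+o'\cdot y .
\]
The vertices of $\mathcal{P}$ have polynomial encoding length. At each vertex outside $\mathcal{Q}$, the sum $\sum_{i,j}x_{i,j}$ therefore exceeds $n$ by at least $2^{-\mathrm{poly}}$. For a suitable $\Lambda$ of polynomial encoding length, every optimal vertex thus lies in $\mathcal{Q}$, and the oracle returns $\Lambda n$ plus the desired minimum. This proves the claim.

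\smallskip

Optimal values also give an optimal vertex. A lexicographic perturbation of the objective makes the optimum unique. Each of its coordinates is then a difference quotient of optimal values under a further small perturbation. Perturbations of polynomial encoding length suffice for both steps.

By the equivalence of optimization and separation for well-described polyhedra~\cite[Theorem~6.4.9]{GLS}, we can now decide membership in $\mathcal{Q}$ in polynomial time with the oracle. By Theorem~\ref{thm-clique}, this decides \textsc{Clique}, and Theorem~\ref{thm-hard} is proved.

\end{document}
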